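\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\rd}{{\rm d}}

\title{Exact Bahadur slopes of multivariate $U$- and $V$-statistics\\ with estimated nuisance parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact Bahadur slopes are obtained for vector-valued $V$-statistics of any degree and any order of degeneracy whose kernel involves estimated parameters, and for the corresponding $U$-statistics under a growth condition. Neither the kernel nor the estimating function has to satisfy Cram\'er's condition. The large deviation rate is shown to be the value of an entropy minimization problem, which is then solved near the null hypothesis. If the estimating function satisfies Cram\'er's condition, a zero--one law holds: the exact slope either vanishes against every alternative or is locally equivalent to the approximate slope, and a necessary and sufficient criterion separates the two cases. For maximum likelihood in invariant models, the local slope is found without that condition, and it can lie strictly between these extremes. In a regular location-scale family, approximate slopes are locally exact for all bounded kernels if and only if the score satisfies Cram\'er's condition. They are not locally exact in the Weibull model, where an error by a factor of about eight is exhibited.
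\end{abstract}

\section{Introduction}\label{sec:1}

Many tests of a parametric model are built from a $U$-statistic \cite{Hoe}, or from its companion $V$-statistic, with an estimator inserted in the kernel. The effect of this substitution on the limiting distribution is well understood. The non-degenerate case was treated by Randles \cite{Ran}, and the degenerate case by de Wet and Randles \cite{dWR} and Cupari\'c et al.\ \cite{CMO}. Desgagn\'e, Genest and Ouimet \cite{DGO} dealt with vector-valued kernels and local alternatives.

Bahadur \cite{Bah71} compares tests through their exact slope, the exponential rate at which the $p$-value decays under a fixed alternative; see also \cite{Nik}. This requires a large deviation theorem under the null hypothesis. When no parameter is estimated, such theorems are available for kernels with all exponential moments \cite{EL,LW}. Nikitin and Ponikarov \cite{NP} computed the rate near the null hypothesis for bounded kernels that are non-degenerate or weakly degenerate. Moderate deviations for every order of degeneracy are in \cite{ES}.

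Much less is known when parameters are estimated. Arcones \cite{Arc1,Arc2} studied large deviations of $M$-estimators and gave variational bounds for the Lilliefors and Cram\'er--von Mises tests of normality. Nikitin and Tchirina \cite{NT} treated the Lilliefors test of exponentiality. For lack of a general theorem, it is customary to report approximate slopes \cite{Bah60}, which depend only on the tail of the limiting distribution and are closely tied to Pitman efficiency \cite{Wie}; see, e.g., \cite{MMO,MNO,Ten}. The determination of Bahadur efficiency in the presence of estimated nuisance parameters is posed as an open problem in Section~6 of \cite{DGO}, for both $U$- and $V$-statistics.

This paper solves that problem for estimators defined by H\"older continuous estimating equations, and decides when approximate slopes can be trusted. Theorem~\ref{thm:1} identifies the large deviation rate without Cram\'er's condition. Theorem~\ref{thm:2} shows that, for an estimating function satisfying Cram\'er's condition, the local ratio of the exact to the approximate slope is either $0$ or $1$. Theorem~\ref{thm:3} computes the ratio for maximum likelihood in invariant models, where intermediate values occur. All three outcomes arise for familiar tests. The ratio is $0$ for the score test in Example~1 of \cite{DGO}. It is $1$ for the BHEP and energy tests of multivariate normality. It is about $0.124$ for a test of the Weibull model with a bounded smooth kernel.

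Without exponential moments, the statistic is not a continuous function of the empirical measure in a topology to which Sanov's theorem applies. The substitute used here is an upper bound that holds uniformly over all polynomials of the empirical measure, whatever the size of their coefficients. It is in the spirit of nonlinear large deviations \cite{CD}. Its proof uses Csisz\'ar's conditioning argument \cite{Csi} and the pinning device of Montanari \cite{Mon} and Raghavendra and Tan \cite{RT}, which was applied to mean-field bounds in \cite{JKR}. The Orlicz space viewpoint goes back to \cite{Arc1,LN}, and large deviations without moment conditions to Shao's work on self-normalized sums \cite{Sha}.

Sections~\ref{sec:2} and~\ref{sec:3} fix the notation and the assumptions. The theorems are stated in Section~\ref{sec:4} and applied to three models in Section~\ref{sec:5}. Section~\ref{sec:6} describes what remains open. The proofs occupy Section~\ref{sec:7}, and they rest on five lemmas established in Appendix~\ref{app}.

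\section{Statement of the problem and notation}\label{sec:2}

Let $\{P_\theta:\theta\in\Theta\}$ be a family of distributions on $\R^m$, where $\Theta\subseteq\R^p$ is open. Under the null hypothesis, $X_1,X_2,\ldots$ are iid with distribution $P=P_{\theta_0}$, and $\PP$ denotes their joint law. Integrals are written $Pf=\int f\,\rd P$, the empirical measure is $P_n$, the Euclidean norm is $|\cdot|$, and $\|\cdot\|_k$ is the norm of $L^k(P)$. The letter $c$ stands for positive constants that may change from line to line.

Let $h(x_1,\ldots,x_\nu\mid\theta)$ be a symmetric kernel with values in $\R^d$, and set
\[
V_n(\theta)=\frac1{n^{\nu}}\sum_{i_1,\ldots,i_\nu}h(X_{i_1},\ldots,X_{i_\nu}\mid\theta),\qquad
U_n(\theta)=\binom n\nu^{-1}\sum_{i_1<\cdots<i_\nu}h(X_{i_1},\ldots,X_{i_\nu}\mid\theta).
\]
The estimator $\hat\theta_n$ solves $P_n\psi_\theta=0$, where $\psi_\theta:\R^m\to\R^p$. The test rejects for large values of
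\[
T_n=|V_n(\hat\theta_n)|.
\]
The passage to $U_n$ is made in Remark~\ref{rem:U}.

The attained level $p_n$ is the function $t\mapsto\PP(T_n\ge t)$ evaluated at the observed statistic. It is the $p$-value for the composite hypothesis when the null law of $T_n$ is free of $\theta_0$, as in all the examples below. The exact slope at an alternative is the limit in probability of $-(2/n)\ln p_n$ under that alternative.

Given the weight $w$ of Assumption~\ref{A1} below, let $\cL$ be the space of functions $v$ with $P(|v|w^k)<\infty$ for all $k$. It contains $L^{3/2}(P)$. Let $\cQ$ be the set of probability densities $q\in\cL$, with respect to $P$, whose entropy $K(q)=P(q\ln q)$ is finite. For $v_1,\ldots,v_\nu\in\cL$, put
\[
H_\theta(v_1,\ldots,v_\nu)=\int h(x_1,\ldots,x_\nu\mid\theta)\prod_{j=1}^\nu v_j(x_j)\,P(\rd x_j).
\]
Exponents indicate repeated arguments, so $H_\theta(q^\nu)$ is the mean of the kernel under $qP$. For $q\in\cQ$, let $\theta(q)$ be the root of $P(q\psi_\theta)=0$, and define
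\[
T(q)=|H_{\theta(q)}(q^\nu)|,\qquad I(t)=\inf\{K(q):q\in\cQ,\ T(q)\ge t\},
\]
with $\inf\emptyset=\infty$.

A function $\xi$ satisfies \emph{Cram\'er's condition} if $P\exp(c|\xi|)<\infty$ for some $c>0$. For a vector-valued function $y$, consider the convex cone
\[
\cC(y)=\{\beta:P\exp(c\,\beta^\top y)<\infty\text{ for some }c>0\}.
\]
It is the whole space exactly when $y$ satisfies Cram\'er's condition.

Finally, let $\varphi(x)=(1+x)\ln(1+x)-x$ for $x\ge-1$, so that $K(q)=P\varphi(q-1)$. The Orlicz norm
\[
\|v\|_*=\inf\{c>0:P\varphi(|v|/c)\le1\}
\]
satisfies $\|v\|_1/2\le\|v\|_*\le\|v\|_{3/2}$. By Orlicz duality \cite[Chapter~3]{RR}, every $\xi\ge0$ satisfies
\begin{equation}\label{eq:dual}
\sup\{P(g\xi):g\ge0,\ \|g\|_*\le1\}\asymp\inf\{c>0:Pe^{\xi/c}\le2\},
\end{equation}
with universal constants. The supremum may be restricted to bounded $g$.

\section{Assumptions}\label{sec:3}

Write $W(x)=\prod_jw(x_j)$ for a tuple $x$ of observations. A function $G(x\mid\theta)$ is called \emph{tame} if, for every compact $C\subset\Theta$, there are $c,k,\alpha>0$ such that
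\[
|G(x\mid\theta)|\le cW(x)^k,\qquad
|G(x\mid\theta)-G(x'\mid\theta')|\le c\{W(x)W(x')\}^k(|x-x'|+|\theta-\theta'|)^\alpha
\]
for all $x,x'$ and all $\theta,\theta'\in C$. Theorem~\ref{thm:1} uses the following four assumptions.

\begin{enumerate}[label=A\arabic*]
\item\label{A1} The measurable weight $w$ satisfies $w(x)\ge1+|x|$ and $P\exp(w^\gamma)<\infty$ for some $\gamma>0$.

\item\label{A2} The kernel is a sum $h'+h''$ of symmetric kernels. The first is tame. The second is bounded and measurable and, for each $\theta$, it is continuous at $(x,\theta)$ for $P^\nu$-almost every $x$.

\item\label{A3} The function $\psi$ is tame, $P\psi_{\theta_0}=0$, and $P(\beta^\top\psi_\theta>0)>0$ for all $\theta$ and all $\beta\ne0$. For each $q\in\cQ$, the equation $P(q\psi_\theta)=0$ has at most one root. For large $n$, $P_n\psi_{\hat\theta_n}=0$ almost surely.

\item\label{A4} For every $L>0$, there is a compact $C_L\subset\Theta$ such that $\PP(\hat\theta_n\notin C_L)\le e^{-Ln}$ for large $n$.
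\end{enumerate}

The local results need the notion of rank, and one of two further conditions on the estimator. Put
\[
\cT=\{v\in\cL:Pv=0,\ P(v\psi_{\theta_0})=0\},\qquad D_j(v)=\binom\nu jH_{\theta_0}(v^j,1^{\nu-j}).
\]

\begin{enumerate}[label=A\arabic*,start=5]
\item\label{A5} The score $s$ of the model at $\theta_0$ is centered and square-integrable, and $J=P(\psi_{\theta_0}s^\top)$ is invertible. For some $r\in\{1,\ldots,\nu\}$, called the \emph{rank}, $D_0,\ldots,D_{r-1}$ vanish on $\cT$ and $D=D_r$ does not.

\item\label{A6} (Cram\'er setting.)
\begin{itemize}
\item[(a)] For every compact $C\subset\Theta$, there is $c>0$ with $\sup_{\theta\in C}P\exp(c|\psi_\theta|)<\infty$.
\item[(b)] For $\theta$ near $\theta_0$, the density $\ell_\theta=\rd P_\theta/\rd P$ exists, $P(\ell_\theta\psi_\theta)=0$, and $\|\ell_\theta-1-(\theta-\theta_0)^\top s\|_2=o(|\theta-\theta_0|)$.
\item[(c)] For $\theta$ near $\theta_0$ and $0\le j<r$, one has $H_\theta(v^j,\ell_\theta^{\nu-j})=0$ whenever $v\in\cL$, $Pv=0$ and $P(v\psi_\theta)=0$.
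\end{itemize}

\item\label{A7} (Invariant maximum likelihood setting.) One has $\psi_{\theta_0}=s$. For each $q\in\cQ$, there is $q'\in\cQ$ with $\theta(q')=\theta_0$, $T(q')=T(q)$ and $K(q')\le K(q)$.
\end{enumerate}

Assumptions~\ref{A1} and~\ref{A2} allow indicator kernels. They also allow every polynomial kernel when $P$ has exponential tails. For $r=1$, Assumption~\ref{A6}(c) says that the kernel is centered under $P_\theta$, as in \cite{DGO}. For $r\ge2$, it holds if the kernel is degenerate of order $r-1$ under each $P_\theta$. Degeneracy created by the estimation itself is covered too.

Location-scale families provide the main illustration. Let $P_\theta$ have density $\sigma^{-1}f_0\{(x-\mu)/\sigma\}$ on $\R$, with $\theta=(\mu,\sigma)$ and $\theta_0=(0,1)$. Call the family \emph{regular} if $\ln f_0$ is differentiable and strictly concave, \ref{A1} holds, $w\{(x-\mu)/\sigma\}\le cw(x)^k$ locally uniformly in $\theta$, and $\psi_\theta(x)=s\{(x-\mu)/\sigma\}$ is tame. The normal and logistic families are regular with $w=1+|x|$, as are the exponential power families of exponent $\lambda>1$. The Gumbel family is regular with $w=1+|x|+e^x$.

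In a regular family, the maximum likelihood estimator satisfies \ref{A3}. Indeed, the log-likelihood is strictly concave in $(\mu/\sigma,1/\sigma)$, and $\psi_\theta$ is centered and non-degenerate under $P_\theta$, which is equivalent to $P$. Assumption~\ref{A7} holds for every kernel that is a function of the standardized observations. One takes for $q'P$ the law of $(X-\mu)/\sigma$, where $X\sim qP$ and $(\mu,\sigma)=\theta(q)$, and notes that $\theta(q)$ minimizes the Kullback--Leibler divergence of $qP$ from $P_\theta$.

To check \ref{A4}, use the bound $-\ln f_0(y)\ge c|y|-c'$. Comparing the likelihoods at $\hat\theta_n$ and $\theta_0$ gives
\[
\ln\hat\sigma_n+c\,P_n|x-\hat\mu_n|/\hat\sigma_n\le c'+P_n(-\ln f_0).
\]
If $M$ is large enough then, outside an event of probability $e^{-Ln}$, the right-hand side and $P_n|x|$ are at most $M$, and $\inf_\mu P_n|x-\mu|\ge1/M$. The first two bounds follow from Chernoff's inequality. The third can fail only if half of the sample lies within $4/M$ of one observation, which has probability at most $n2^n(8\|f_0\|_\infty/M)^{n/2-1}$. These bounds confine $\hat\theta_n$ to a compact set.

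\section{Large deviations and exact slopes}\label{sec:4}

The first result gives the exact slope at all alternatives. The one-sided limits of the non-decreasing function $I$ are denoted by $I(t\pm)$.

\begin{thm}\label{thm:1}
Under Assumptions~\ref{A1}--\ref{A4}, the root $\theta(q)$ exists for every $q\in\cQ$, and for every $t>0$,
\[
-I(t+)\le\liminf_{n\to\infty}\frac1n\ln\PP(T_n\ge t)\le\limsup_{n\to\infty}\frac1n\ln\PP(T_n\ge t)\le-I(t-).
\]
\end{thm}

Suppose that $T_n\to b\in(0,\infty)$ in probability under some alternative. By monotonicity, $-(2/n)\ln p_n$ is then asymptotically confined to $[2I(b-),2I(b+)]$. The exact slope is therefore $2I(b)$, except possibly for countably many values of $b$. This exception has no effect on the equivalents as $b\downarrow0$ that are given below.

\begin{rem}\label{rem:U}
All the results hold for $|U_n(\hat\theta_n)|$ if $\nu=1$. They also hold if, for $\theta$ in any given compact set,
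\[
|h(x\mid\theta)|\le\prod_jw_1(x_j)+\sum_jw_1(x_j)^2
\]
for some $w_1\ge1$ with all exponential moments. In that case $|U_n-V_n|\le c\,n^{-1}\max_iw_1(X_i)\,(P_nw_1)^\nu$, and the probability that this exceeds a fixed $\eta>0$ decays faster than exponentially. Bounded kernels qualify. So do kernels of linear growth when $P$ has exponential tails.
\end{rem}

To compare with the weak limit theory, define
\[
Af=f-s^\top J^{-1}P(f\psi_{\theta_0}),\qquad \kappa=\sup\{|D(Af)|:Pf=0,\ \|f\|_2\le1\}.
\]
Let $h^{(1)}(x)=\EE\,h(x,X_2,\ldots,X_\nu\mid\theta_0)$. If $r=1$, then $\kappa^2$ is the largest eigenvalue of the covariance matrix of $\nu\{h^{(1)}-P(h^{(1)}s^\top)J^{-1}\psi_{\theta_0}\}$, which is the limiting covariance in Theorem~1 of \cite{DGO}. If $r=2$ and $d=1$, then $\kappa$ is the largest modulus of an eigenvalue of the quadratic form $f\mapsto D(Af)$. These eigenvalues are the weights of the chi-square limit in \cite{CMO,dWR}. In both cases the approximate slope is $(b/\kappa)^{2/r}$, and this name is kept for every $r$.

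\begin{thm}\label{thm:2}
Under Assumptions~\ref{A1}--\ref{A6}, exactly one of the following statements holds.
\begin{itemize}
\item[\upshape(0)] $I(t)=0$ for all $t>0$.
\item[\upshape(1)] $2I(t)\sim(t/\kappa)^{2/r}$ as $t\downarrow0$.
\end{itemize}
Case {\upshape(1)} occurs if and only if there is a constant $c$ such that, for all $\theta$ near $\theta_0$,
\begin{equation}\label{eq:crit}
|H_\theta(v_1,\ldots,v_\nu)|\le c\prod_{j=1}^\nu\|v_j\|_*\quad\text{whenever }v_j\in\cL\text{ and }P(v_j\psi_\theta)=0.
\end{equation}
For \eqref{eq:crit}, it is necessary that $h^{(1)}$ satisfy Cram\'er's condition. It is sufficient that, for $\theta$ near $\theta_0$,
\begin{equation}\label{eq:env}
|h(x\mid\theta)|\le\prod_{j=1}^\nu w_0(x_j)\quad\text{for a fixed function $w_0$ satisfying Cram\'er's condition}.
\end{equation}
If $\nu=1$, then \eqref{eq:crit} holds if and only if $P\exp\{c|h(\cdot\mid\theta)|\}$ is bounded near $\theta_0$ for some $c>0$.
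\end{thm}

In case (0), the exact slope vanishes against every alternative under which $T_n$ is bounded in probability, however distant it is. In case (1), the approximate slope is locally exact.

When the score violates Cram\'er's condition, a small amount of mass far in the tail can alter the likelihood equations at a negligible cost in entropy. Such a mass is represented by the function $g$ in
\[
\cV_\eta=\{f+g\in\cT:\|f\|_2\le1,\ g\ge0,\ \|g\|_*\le\eta\},\qquad
\kappa_*=\lim_{\eta\downarrow0}\ \sup_{v\in\cV_\eta}|D(v)|.
\]

\begin{thm}\label{thm:3}
Suppose that Assumptions~\ref{A1}--\ref{A5} and~\ref{A7} hold. Then either $I$ vanishes identically, or $\kappa\le\kappa_*<\infty$ and
\begin{equation}\label{eq:star}
2I(t)\sim(t/\kappa_*)^{2/r},\qquad t\downarrow0.
\end{equation}
The constant $\kappa_*$ can be evaluated as follows.
\begin{itemize}
\item[\upshape(a)] Let $r=1$. For $u\in\R^d$, let $B(u)$ be the set of $\beta\in\R^p$ such that $P\exp\{c(\nu u^\top h^{(1)}-\beta^\top s)\}<\infty$ for some $c>0$. If $I\not\equiv0$, then
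\[
\kappa_*^2=\sup_{|u|=1}\ \inf_{\beta\in B(u)}\Var(\nu u^\top h^{(1)}-\beta^\top s).
\]
If $\nu=1$, then $I\equiv0$ if and only if some set $B(u)$ is empty.
\item[\upshape(b)] Let $r$ be arbitrary. If \eqref{eq:env} holds at $\theta_0$, then $I\not\equiv0$ and
\[
\kappa_*=\sup\{|D(f)|:Pf=0,\ \|f\|_2\le1,\ \beta^\top P(fs)\ge0\text{ for all }\beta\in\cC(s)\}.
\]
\end{itemize}
\end{thm}

The formula in (a) yields $\kappa^2$ when $B(u)$ is replaced by $\R^p$. Thus the limiting variance comes from regressing the kernel on the scores. The large deviation rate comes from the same regression, restricted to coefficients that leave a residual with an exponential right tail.

\begin{cor}\label{cor:1}
Consider maximum likelihood in a regular location-scale family, and bounded kernels of the standardized observations that satisfy \ref{A2} and~\ref{A5}. The approximate slope is locally exact for all such kernels if and only if the score satisfies Cram\'er's condition. If it does not, the local ratio of the exact to the approximate slope takes arbitrarily small positive values, already for Lipschitz kernels of degree one.
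\end{cor}

\section{Examples}\label{sec:5}

Maximum likelihood is used in each example. The first example, and the first test in the second, are those of \cite{DGO}. The propositions are proved in Section~\ref{sec:7}.

\subsection{Example 1: The score test for the exponential power distribution}

Fix $\lambda>1$ and let $f_0(y)\propto\exp(-|y|^\lambda/\lambda)$. Put $g_\lambda(y)=|y|^\lambda\ln|y|$. With $y=(x-\mu)/\sigma$, the modified score test in Section~5.1 of \cite{DGO} has the kernel
\[
\big(-2|y|^\lambda\operatorname{sign}(y),\ -\{g_\lambda(y)-Pg_\lambda\}/\lambda\big)^\top.
\]
By Proposition~1 of that paper, the limiting covariance matrix $\Sigma$ is diagonal, and $\Sigma_{22}=C_\lambda/\lambda^3$ with $C_\lambda=(1+1/\lambda)(\ln\Gamma)''(1+1/\lambda)-1$. Let $T_n=|\Sigma^{-1/2}U_n(\hat\theta_n)|$, so that $nT_n^2$ is the chi-square statistic.

\begin{prp}\label{prp:1}
This test falls under case {\upshape(0)}. More precisely, for every $t>0$, as $n\to\infty$,
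\[
\ln\PP(T_n\ge t)\sim-t\,(C_\lambda/\lambda)^{1/2}\,\frac n{\ln n}.
\]
\end{prp}

Hence this Rao score test has Bahadur efficiency zero against the very alternatives from which it is derived.

\subsection{Example 2: Tests for the normal distribution}

Section~5.2 of \cite{DGO} considers the Wilcoxon-type $U$-statistic with kernel $\mathbf 1\{x_1+x_2\ge2\mu\}-1/2$. Its limiting power equals its level against skew-normal alternatives with shape $\alpha$ of order $n^{-1/2}$. Exact slopes give an informative comparison. Recall that the Bahadur efficiency is the exact slope divided by twice the Kullback--Leibler divergence of the alternative from the null family.

The BHEP and energy statistics in $\R^m$ are $V$-statistics in the standardized observations. Their kernels are $\exp(-\beta^2|y_1-y_2|^2/2)$, with $\beta>0$, and $-|y_1-y_2|$, each centered in both arguments under the standard normal law.

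\begin{prp}\label{prp:2}
\begin{itemize}
\item[\upshape(a)] For the Wilcoxon-type test, $2I(t)\sim t^2/(1/3-1/\pi)$. As $\alpha\to0$, its Bahadur efficiency against skew-normal alternatives tends to $1/\{8(\pi-3)\}\approx0.883$.
\item[\upshape(b)] For the BHEP and energy tests, in every dimension, $2I(t)\sim t/\kappa$, where $\kappa$ is the largest weight in the chi-square limit.
\item[\upshape(c)] For the Jarque--Bera test, Mardia's skewness test and Mardia's two-sided kurtosis test, $I\equiv0$.
\end{itemize}
\end{prp}

By (b), the local approximate efficiencies computed for such normality tests, as in \cite{MMO,Ten}, are exact local efficiencies.

\subsection{Example 3: Tests for the Weibull distribution}

After taking logarithms, the Weibull model becomes the Gumbel family $f_0(y)=\exp(y-e^y)$, in which $1/\sigma$ is the Weibull shape parameter. The scores are $s_1=e^y-1$ and $s_2=y(e^y-1)-1$. The second one violates Cram\'er's condition.

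\begin{prp}\label{prp:3}
For every kernel of the standardized observations that satisfies \ref{A2}, \ref{A5} and \eqref{eq:env}, relation \eqref{eq:star} holds with
\[
\kappa_*=\sup\{|D(f)|:Pf=P(fs_1)=0,\ \|f\|_2\le1\}.
\]
For $h(y)=\exp(-e^y)-1/2$, one has $2I(t)\sim48t^2$, and the local ratio of the exact to the approximate slope is
\[
1-18(\ln2)^2/\pi^2\approx0.124.
\]
\end{prp}

The constraint $P(fs_2)=0$ is absent from $\kappa_*$. Estimating the shape parameter shrinks the limiting distribution, yet the local large deviation rate is the one that holds when this parameter is known. Informally, one observation with $e^y$ of order $n/\ln n$ shifts $P_ns_2$ by a constant, and it occurs with probability $e^{-o(n)}$.

\section{Discussion}\label{sec:6}

The weak limit of a statistic with estimated parameters does not determine its local Bahadur efficiency, even for a bounded smooth kernel and maximum likelihood. The missing information lies in the tails of the kernel and of the estimating function. In Examples~1 and~3, Cram\'er's condition fails only by a logarithmic factor, so the discrepancies may emerge only at very small levels.

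Several cases are not settled here. Discontinuous estimating functions, such as the one that defines the median, violate \ref{A3}. Moment estimators may violate \ref{A4}. For $U$-statistics outside Remark~\ref{rem:U}, only the lower bound of Theorem~\ref{thm:1} carries over directly. When the null law of $T_n$ depends on $\theta_0$, the theorems describe the level attained at each $\theta_0$, and a $p$-value maximized over $\theta_0$ would require uniform versions. Finally, the local behavior of $I$ is left open when neither \ref{A6} nor \ref{A7} holds.

\section{Proofs of the main results}\label{sec:7}

Lemma~\ref{lem:2} supplies bounded functions $\chi_\theta$ and densities $q_\theta$. Define
\[
\Pi_\theta v=v-\chi_\theta^\top P(v\psi_\theta),\qquad\Pi=\Pi_{\theta_0}.
\]
Then $P(\Pi_\theta v)=Pv$ and $P(\psi_\theta\Pi_\theta v)=0$. Truncating an element of $\cT$, centering it and applying $\Pi$ shows that $D$ is nonzero at some bounded element of $\cT$. The operator $A$ fixes such elements, so $\kappa>0$.

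Put also $\tau(a)=\sup\{T(q):q\in\cQ,\ K(q)\le a\}$. Then $I\equiv0$ if and only if $\tau(a)=\infty$ for all $a>0$. Moreover, if $\tau(\e^2/2)\sim k\e^r$ as $\e\downarrow0$, with $0<k<\infty$, then $2I(t)\sim(t/k)^{2/r}$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:1}]
\emph{Step 1: the lower bound.} Let $q\in\cQ$ and $Q=qP$. For every event $E$ depending on $X_1,\ldots,X_n$, the entropy inequality gives
\begin{equation}\label{eq:ent}
Q^n(E)\ln\{1/\PP(E)\}\le nK(q)+\ln2.
\end{equation}
Hence $\limsup_nQ^n(\hat\theta_n\notin C_L)\le K(q)/L$. Under $Q$, the uniform law of large numbers shows that $P_n\psi_\theta$ converges to the continuous function $Q\psi_\theta$, uniformly on $C_L$. Therefore
\begin{equation}\label{eq:compact}
\theta(q)\text{ exists and belongs to }C_L\text{ whenever }K(q)<L.
\end{equation}
The root is unique and $L$ is arbitrary, so $\hat\theta_n\to\theta(q)$ in $Q$-probability. The kernel is almost everywhere continuous at $\theta(q)$, and its local envelope $cW^k$ is integrable under $Q$, including on the diagonals. Thus $T_n\to T(q)$ in $Q$-probability.

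If $T(q)>t$, then \eqref{eq:ent} with $E=\{T_n\ge t\}$ gives $\liminf n^{-1}\ln\PP(T_n\ge t)\ge-K(q)$. Optimizing over $q$ proves the lower bound.

\medskip
\emph{Step 2: the upper bound for a tame kernel.} Let $C\subset\Theta$ be compact, let $h$ be tame on $C$, and let $0<a<a'$ and $0<t'<t$. Suppose that
\begin{equation}\label{eq:hyp}
|H_\theta(q^\nu)|\le t'\quad\text{whenever }\theta\in C,\ q\in\cQ,\ K(q)\le a',\ P(q\psi_\theta)=0.
\end{equation}
It will be shown that
\begin{equation}\label{eq:claim}
\limsup_n\,n^{-1}\ln\PP\{\hat\theta_n\in C,\ |V_n(\hat\theta_n)|\ge t\}\le-a.
\end{equation}

By \ref{A1}, all observations lie in $R_n=\{w\le n^{2/\gamma}\}$, except with probability $O(ne^{-n^2})$. Partition $R_n$ with a cubic grid of mesh $n^{-M}$, add its complement as one more cell, and discard the null cells. This leaves $n^{O(1)}$ cells $S_\omega$, with probabilities $\pi_\omega$. To a distribution $\rho$ on the cells, associate the bounded density $q[\rho]=\sum_\omega(\rho_\omega/\pi_\omega)\mathbf 1_{S_\omega}$. Its entropy is the divergence $K(\rho\mid\pi)$. Let $\hat\pi$ be the empirical distribution of the cells.

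Choose an $n^{-M}$-net of $C$ with $n^{O(1)}$ points. For $\theta$ in the net, put
\[
F_\theta(\rho)=H_\theta\{(\Pi_\theta q[\rho])^\nu\},\qquad y_\theta(\omega)=P(\psi_\theta\mid S_\omega).
\]
Then $F_\theta$ is a polynomial of degree at most $\nu$, and $\rho y_\theta=P(q[\rho]\psi_\theta)$. By Jensen's inequality, each moment of $y_\theta$ under $\pi$ is bounded uniformly in $n$ and $\theta$.

Suppose that the observations lie in $R_n$, that $\hat\theta_n\in C$, and that $\theta$ is a nearest net point. By tameness and the equation $P_n\psi_{\hat\theta_n}=0$, both $|\hat\pi y_\theta|$ and $|H_\theta(q[\hat\pi]^\nu)-V_n(\hat\theta_n)|$ are $O(n^{M_0-\alpha M})$, where $M_0$ does not depend on $M$. The same holds for $F_\theta(\hat\pi)-H_\theta(q[\hat\pi]^\nu)$, because each term of its multilinear expansion contains a factor $\hat\pi y_\theta$. Fix $M$ so that all these errors are $o(1/n)$.

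If \eqref{eq:claim} fails, a union bound gives, for infinitely many $n$, a net point $\theta=\theta_n$ such that
\[
\PP\{|F_\theta(\hat\pi)|\ge t-1/n,\ |\hat\pi y_\theta|\le1/n\}\ge e^{-an}.
\]
Lemma~\ref{lem:1} then provides bounded densities $\tilde q_n$ with
\begin{equation}\label{eq:qn}
K(\tilde q_n)\le a+o(1),\qquad z_n=P(\tilde q_n\psi_\theta)\to0,\qquad|H_\theta\{(\Pi_\theta\tilde q_n)^\nu\}|\ge t-o(1).
\end{equation}

The function $\Pi_\theta\tilde q_n$ may take negative values. To remedy this, fix $\delta_0\in(0,1)$. For $|z_n|^{1/2}<\delta\le\delta_0$, write
\[
q_{n,\delta}=(1-\delta)\Pi_\theta\tilde q_n+\delta q_\theta=(1-\delta)\tilde q_n+\delta\Big(q_\theta-\frac{1-\delta}\delta\,\chi_\theta^\top z_n\Big).
\]
For large $n$, the function in parentheses is a density bounded by a constant that depends only on $C$. By convexity, $K(q_{n,\delta})\le a+o(1)+c\delta_0\le a'$ if $\delta_0$ is small enough. Also $P(q_{n,\delta}\psi_\theta)=0$.

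By \eqref{eq:hyp}, the polynomial $\delta\mapsto H_\theta(q_{n,\delta}^\nu)$ has norm at most $t'$ on $(|z_n|^{1/2},\delta_0]$. Its degree is at most $\nu$, so its coefficients are bounded uniformly in $n$. Its norm at $\delta=0$ is therefore at most $t'+o(1)$. This contradicts \eqref{eq:qn} and proves \eqref{eq:claim}.

\medskip
\emph{Step 3: the general upper bound.} There is nothing to prove if $I(t-)=0$. Otherwise let $0<a<I(t-)$, and choose $t'\in(0,t)$ and $a'$ with $a<a'<I(t')$. Then \eqref{eq:hyp} holds for $h$ with $C=C_{a'}$. For $\theta\in C$, define coordinatewise
\[
h_j^+(x\mid\theta)=\sup_{x',\,\theta'\in C}\{h''(x'\mid\theta')-j|x-x'|-j|\theta-\theta'|\}.
\]
Define $h_j^-$ in the same way, with an infimum and plus signs. These kernels are symmetric, Lipschitz and uniformly bounded, and $h_j^-\le h''\le h_j^+$.

By \ref{A2} and Dini's theorem, $\Delta_j=h_j^+-h_j^-$ satisfies $P^\nu\Delta_j\to0$ uniformly on $C$. If $Q=qP$ with $K(q)\le a'$, then for every $\beta>0$,
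\[
Q^\nu|\Delta_j|\le\beta^{-1}\big(\nu a'+\ln P^\nu e^{\beta|\Delta_j|}\big).
\]
Taking first $\beta$ and then $j$ large makes this at most $\eta=(t-t')/4$, uniformly in $q$ and in $\theta\in C$.

Step~2 now applies to $h'+h_j^-$ with the levels $t'+\eta<t'+2\eta$, and to $\Delta_j$ with the levels $\eta<2\eta$. With \ref{A4}, it follows that $T_n<t'+4\eta=t$ outside an event of probability $e^{-an+o(n)}$. Letting $a\uparrow I(t-)$ completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:2}]
Let $q\in\cQ$ satisfy $K(q)\le\e^2/2$. All remainders below are uniform in $q$ as $\e\downarrow0$. By Lemma~\ref{lem:3}, after centering and rescaling $f$,
\begin{equation}\label{eq:rep}
\|q-1-\e f\|_*=o(\e),\qquad Pf=0,\qquad\|f\|_2\le1.
\end{equation}

Put $\theta=\theta(q)$, which stays in a compact set by \eqref{eq:compact}. By \ref{A6}(a) and \eqref{eq:dual},
\begin{equation}\label{eq:psi}
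P|v\psi_\theta|\le c\|v\|_*\quad\text{for all }v.
\end{equation}
Hence $P\psi_\theta=-P\{(q-1)\psi_\theta\}=O(\e)$. The only zero of the continuous map $\theta\mapsto P\psi_\theta$ is $\theta_0$, so $\theta\to\theta_0$. Next, \ref{A6}(b) and the continuity of $\psi_\theta$ in $L^2(P)$ give
\[
P\psi_\theta=-P\{(\ell_\theta-1)\psi_\theta\}=-J(\theta-\theta_0)+o(|\theta-\theta_0|).
\]
Comparing the two expressions for $P\psi_\theta$ yields $\theta-\theta_0=\e J^{-1}P(f\psi_{\theta_0})+o(\e)$. Consequently $v=q-\ell_\theta$ satisfies
\begin{equation}\label{eq:v}
Pv=0,\qquad P(v\psi_\theta)=0,\qquad\|v-\e Af\|_*=o(\e).
\end{equation}

Suppose now that $I\not\equiv0$, so that $\tau(a)<\infty$ for some $a>0$. Lemma~\ref{lem:4} and \eqref{eq:psi} give, for $\theta$ near $\theta_0$,
\begin{equation}\label{eq:form}
|H_\theta(\Pi_\theta v_1,\ldots,\Pi_\theta v_\nu)|\le c\prod_j\|v_j\|_*.
\end{equation}
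This contains \eqref{eq:crit}. Expand $H_\theta\{(\ell_\theta+v)^\nu\}$, noting that $\Pi_\theta$ fixes $v$ and $\ell_\theta$. The terms of order less than $r$ in $v$ vanish by \ref{A6}(c). The terms of order greater than $r$ are $O(\e^{r+1})$ by \eqref{eq:form}. Using \eqref{eq:v} and \eqref{eq:form} in the remaining term, one finds
\[
H_\theta(q^\nu)=\e^r\binom\nu rH_\theta\{(\Pi_\theta Af)^r,\ell_\theta^{\nu-r}\}+o(\e^r).
\]
By dominated convergence, $h(\cdot\mid\theta)\to h(\cdot\mid\theta_0)$ in $L^2(P^\nu)$. Also $\|\ell_\theta-1\|_2\to0$, and $\|\Pi_\theta Af-Af\|_2\to0$ because $P(\psi_{\theta_0}Af)=0$. Therefore
\begin{equation}\label{eq:exp}
T(q)=\e^r\{|D(Af)|+o(1)\},
\end{equation}
and $\limsup\tau(\e^2/2)/\e^r\le\kappa$.

Conversely, let $f$ be bounded and centered with $\|f\|_2<1$. For small $\e$, the density $q=1+\e f$ satisfies $K(q)\le\e^2/2$ and \eqref{eq:rep}, hence \eqref{eq:exp}. Such functions are dense in the centered unit ball of $L^2(P)$. Thus $\tau(\e^2/2)\sim\kappa\e^r$, which is case (1).

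If \eqref{eq:crit} holds, then $T(q)\le c\|q\|_*^\nu$ is bounded when $K(q)$ is small, so case (0) is excluded. This proves the criterion. The sufficiency of \eqref{eq:env} follows from \eqref{eq:dual}. For the necessary condition, note that for bounded $g$,
\[
P(gh^{(1)})=H_{\theta_0}(\Pi g,1^{\nu-1})+P(h^{(1)}\chi_{\theta_0}^\top)P(g\psi_{\theta_0}).
\]
The right-hand side is $O(\|g\|_*)$ by \eqref{eq:psi} and \eqref{eq:form}, so $h^{(1)}$ satisfies Cram\'er's condition by \eqref{eq:dual}. When $\nu=1$, the same argument applies to $h(\cdot\mid\theta)$ uniformly near $\theta_0$, and the converse again follows from \eqref{eq:dual}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:3}]
By \ref{A7}, the supremum defining $\tau$ may be restricted to densities with $q-1\in\cT$. Suppose that $I\not\equiv0$, and let $N=N_{\theta_0}$ be the seminorm of Lemma~\ref{lem:4}. If $v=f+g\in\cV_1$, then $P(gs)=-P(fs)$, so $N(v)\le c$. By Lemma~\ref{lem:4}, every $D_j$ is bounded on $\cV_1$, and hence $\kappa_*<\infty$. Since $\psi_{\theta_0}=s$, the operator $A$ is an orthogonal projection. Taking $g=0$ thus shows that $\kappa\le\kappa_*$.

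If $q=1+\e v\in\cQ$, with $v\in\cT$ and $N(v)$ bounded, then \ref{A5} and Lemma~\ref{lem:4} give
\begin{equation}\label{eq:exp3}
T(q)=\e^r|D(v)|+O(\e^{r+1}).
\end{equation}
If $K(q)\le\e^2/2$, Lemma~\ref{lem:3} shows that $v/(1+\e^{1/4})\in\cV_{\sqrt\e}$. Hence $\limsup\tau(\e^2/2)/\e^r\le\kappa_*$.

For the reverse inequality, choose $v=f+g\in\cV_{\e^2}$ with $|D(v)|\ge\kappa_*-\e$. The function $f_1=f\mathbf 1\{|f|>\e^{-1/2}\}$ satisfies $\|f_1\|_{3/2}\le\e^{1/6}$. Put $v'=v-\Pi(f_1-Pf_1)\in\cT$. Then $N(v'-v)\to0$, so $D(v')=D(v)+o(1)$. Moreover, $v'=f_2+g$, where $f_2$ differs from $f-f_1$ by $o(1)$ in supremum norm. Thus $\|f_2\|_2\le1+o(1)$ and $\|\e f_2\|_\infty\to0$. It follows that $q=1+\e v'$ is a density and, by convexity,
\[
K(q)\le(1-\e)P\varphi\{\e f_2/(1-\e)\}+\e P\varphi(g)\le\{1+o(1)\}\e^2/2+\e^3.
\]
Together with \eqref{eq:exp3}, this gives $\tau(\e^2/2)\sim\kappa_*\e^r$, which proves \eqref{eq:star}.

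Two operations are used to evaluate $\kappa_*$. First, from any sequence $v_j=f_j+g_j\in\cV_{\eta_j}$ with $\eta_j\to0$, one can extract a subsequence along which $f_j$ converges weakly to a centered $f$ with $\|f\|_2\le1$. Then $P(g_js)\to-P(fs)$. Second, suppose that such an $f$ is given, along with $g_j\ge0$ in $\cL$ satisfying $\|g_j\|_*\to0$ and $P(g_js)\to-P(fs)$. Then $\Pi(f+g_j-Pg_j)$ differs from $f+g_j$ by $o(1)$ in supremum norm. After division by $1+o(1)$, it belongs to $\cV_{\eta_j}$ for some $\eta_j\to0$.

\medskip
(a) Here $D(v)=\nu P(vh^{(1)})$. Fix a unit vector $u$, and consider the centered vector $y=(\nu u^\top h^{(1)},s)$. The set $E=\{P(fy):Pf=0,\ \|f\|_2\le1\}$ is compact and convex, with support function $\beta\mapsto\|\beta^\top y\|_2$. By the two operations and Lemma~\ref{lem:5}, a number $x$ is a limit of $u^\top D(v_j)$, for some $v_j\in\cV_{\eta_j}$ with $\eta_j\to0$, if and only if $(x,0)\in E+\cC(y)^\circ$.

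The latter set is closed and convex. Its support function equals $\|\beta^\top y\|_2$ on the closure of $\cC(y)$ and is infinite elsewhere. Membership therefore means that $\beta_1x\le\|\beta^\top y\|_2$ for all $\beta\in\cC(y)\subseteq\R^{1+p}$. For $x\ge0$, only vectors with $\beta_1>0$ matter. After normalizing to $\beta_1=1$, the condition reads
\[
x\le\inf_{\beta\in B(u)}\|\nu u^\top h^{(1)}-\beta^\top s\|_2.
\]
Maximizing over $x$ and $u$ gives the formula. In particular, no $B(u)$ is empty when $I\not\equiv0$.

Conversely, let $\nu=1$ and suppose that no $B(u)$ is empty. For $\beta\in B(u)$ and any density $q\in\cQ$ with $P(qs)=0$, relation \eqref{eq:dual} gives $P(qu^\top h)=P\{q(u^\top h-\beta^\top s)\}\le c\|q\|_*$. Applying this to the coordinate vectors and their negatives shows that $\tau$ is finite.

\medskip
(b) By \eqref{eq:env} and \eqref{eq:dual}, $|H_{\theta_0}(v_1,\ldots,v_\nu)|\le c\prod_j\|v_j\|_*$ for all $v_j\in\cL$. Hence $\tau$ is finite, and $D(f_j+g_j)=D(f_j)+o(1)$ in both operations. If $f_j\to f$ weakly, then $f_j^{\otimes r}\to f^{\otimes r}$ weakly, so $D(f_j)\to D(f)$. By Lemma~\ref{lem:5}, the possible limits $f$ are exactly the centered elements of the unit ball with $-P(fs)\in\cC(s)^\circ$. This is the stated formula.
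\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:1}]
Theorem~\ref{thm:3}(b) applies. If $s$ satisfies Cram\'er's condition, then $\cC(s)=\R^p$. The constraint becomes $P(fs)=0$, and so $\kappa_*=\kappa$.

Otherwise $\cC(s)$ is a proper convex cone, so some $z\ne0$ satisfies $\beta^\top z\ge0$ for all $\beta\in\cC(s)$. Let $f$ be the positive multiple of $z^\top J^{-1}s$ with $\|f\|_2=1$. It satisfies the constraints in Theorem~\ref{thm:3}(b). Given $\eta\in(0,1)$, choose a centered, bounded, Lipschitz function $h$, outside the span of the scores, with $\|h-f\|_2\le\eta$. This kernel has rank one, $0<\kappa\le\eta$, and $\kappa_*\ge P(hf)\ge1-\eta$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prp:1}]
The family is regular, and the kernel is tame. The score $(|y|^{\lambda-1}\operatorname{sign}(y),|y|^\lambda-1)$ satisfies \ref{A6}(a). Assumption~\ref{A6}(b) follows by dominated convergence, since $|\partial_\theta\ell_\theta(x)|\le c\exp\{|x|^\lambda/(4\lambda)\}$ near $\theta_0$. The function $g_\lambda$ violates Cram\'er's condition, so case (0) holds.

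For the precise rate, let $h_1$ be the first coordinate of the kernel, which satisfies Cram\'er's condition uniformly near $\theta_0$. By the first part of the proof of Theorem~\ref{thm:2}, both $\theta(q)-\theta_0$ and $P\{qh_1(\cdot\mid\theta(q))\}$ tend to zero with $K(q)$. Apply Theorem~\ref{thm:1} to the kernel $(h_1,\theta-\theta_0)$. It shows that, for each $\eta>0$, the quantities $|\hat\theta_n-\theta_0|$ and $|P_nh_1(\cdot\mid\hat\theta_n)|$ are at most $\eta$ outside an exponentially small event.

One has $g_\lambda>-1/2$, and $|g_\lambda\{(x-\mu)/\sigma\}-g_\lambda(x)|\le c|\theta-\theta_0|\{1+g_\lambda(x)\}$ near $\theta_0$. Put $G_n=P_ng_\lambda-Pg_\lambda$. Outside the same event,
\[
\big|T_n-(\lambda/C_\lambda)^{1/2}|G_n|\big|\le c\eta(1+|G_n|).
\]
The lower tail of $G_n$ is exponentially small, because $g_\lambda$ is bounded below. It remains to prove that $\ln\PP(G_n\ge x)\sim-xn/\ln n$ for each $x>0$. This is done by the classical truncation method; see \cite{Nag}.

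The lower bound follows from the law of large numbers for $X_2,\ldots,X_n$ and from
\[
\ln\PP\{g_\lambda(X_1)\ge(x+\eta)n\}\sim-(x+\eta)n/\ln n.
\]
For the upper bound, the event $\{\max_i|X_i|^\lambda>n\}$ is exponentially small. Put $\xi_i=g_\lambda(X_i)\mathbf 1\{|X_i|^\lambda\le n\}$ and $z=(1-\eta)/\ln n$. Then $z\xi_i\le(1-\eta)|X_i|^\lambda/\lambda$, whence
\[
\EE e^{z\xi_1}\le1+z\EE\xi_1+z^2\EE\{\xi_1^2e^{z\max(\xi_1,0)}\}\le\exp\{zPg_\lambda+O(z^2)\}.
\]
Markov's inequality gives $\PP\{\sum_i\xi_i\ge n(Pg_\lambda+x)\}\le\exp\{-zxn+O(nz^2)\}$. Now let $\eta\downarrow0$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prp:2}]
Let $\theta=(\mu,\Sigma)$, and let $\psi_\theta$ consist of $x-\mu$ and the distinct entries of $(x-\mu)(x-\mu)^\top-\Sigma$. Assumptions~\ref{A1}, \ref{A3} and \ref{A6}(a) are immediate, and \ref{A6}(b) follows by dominated convergence. Assumption~\ref{A4} follows from Cram\'er's theorem, because the rate function $(|\mu|^2+\operatorname{tr}\Sigma-\ln\det\Sigma-m)/2$ has compact level sets in $\Theta$.

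The kernels in (b) are tame and satisfy \eqref{eq:env}. They are degenerate under each $P_\theta$, and their quadratic forms are strictly positive on nonzero centered elements of $\cL$, so their rank is two. The statistics in (c) are monotone functions of norms of statistics of degree one, whose kernels are polynomials of degree three or four. These kernels violate Cram\'er's condition. Theorem~\ref{thm:2} gives (b) and (c).

In (a), the kernel is bounded and $h^{(1)}=\Phi-1/2$, where $\Phi$ is the standard normal distribution function. Thus $\kappa^2=4\{1/12-1/(4\pi)\}=1/3-1/\pi$, and Theorem~\ref{thm:2} applies with Remark~\ref{rem:U}.

Up to an affine map, a skew-normal variable is $\alpha Y+Z$, where $Y$ is a centered half-normal variable and $Z$ is an independent standard normal variable. Put $k_3=\EE Y^3>0$. A Taylor expansion shows that the limit of the statistic is
\[
b=\big|\EE\,\Phi\{\alpha(Y_1+Y_2)/\sqrt2\}-1/2\big|\sim|\alpha|^3k_3/(12\sqrt\pi).
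\]
Hence $2I(b\pm)\sim\alpha^6k_3^2/\{48(\pi-3)\}$.

Let $q$ be the density, with respect to $P$, of the standardized version of $\alpha Y+Z$. Then $K(q)$ is the divergence from the normal family. Mehler's formula expands $q$ in Hermite polynomials, and the series converges geometrically in $L^2(P)$ for small $\alpha$, because $Y$ is sub-Gaussian. It gives $q=1+\alpha^3k_3(x^3-3x)/6+O(\alpha^4)$ in $L^2(P)$. Since $\varphi(x)\le x^2$ and $\varphi(x)\sim x^2/2$ at zero, one obtains $2K(q)\sim\alpha^6k_3^2/6$. The ratio of the two equivalents is $1/\{8(\pi-3)\}$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prp:3}]
Under $P$, the variable $e^X$ is standard exponential, so $\cC(s)=\{\beta:\beta_2\le0\}$. The constraints in Theorem~\ref{thm:3}(b) become $P(fs_1)=0$ and $P(fs_2)\le0$. The second can be dropped, because $|D(-f)|=|D(f)|$.

Let $k=\Gamma'(2)$. One has $Ps_1^2=1$, $P(s_1s_2)=k$ and $Ps_2^2=\pi^2/6+k^2$. For $h(y)=\exp(-e^y)-1/2$, one has $Ph^2=1/12$, and integration by parts gives
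\[
P(hs_1)=-\int_0^\infty xe^{-2x}\,\rd x=-\frac14,\qquad P(hs_2)=-\int_0^\infty x\ln(x)\,e^{-2x}\,\rd x=\frac{\ln2-k}4.
\]
Therefore $\kappa_*^2=1/12-1/16=1/48$. The function $s_2-ks_1$ is orthogonal to $s_1$, has variance $\pi^2/6$, and has covariance $(\ln2)/4$ with $h$. Hence $\kappa^2=1/48-3(\ln2)^2/(8\pi^2)$. The ratio of the slopes is $\kappa^2/\kappa_*^2$.
\end{proof}

\appendix
\section{Technical lemmas}\label{app}

The first lemma is the probabilistic core of the paper. No bound is imposed on the coefficients of $F$, and the alphabet may be far too large for the method of types. The objects $\Omega$, $\pi$, $F$ and $y$ may all depend on $n$, which runs through an infinite set of integers.

\begin{lem}\label{lem:1}
Let $\pi$ be a positive distribution on a set $\Omega$ of $n^{O(1)}$ letters, and let $\hat\pi$ be the empirical distribution of $n$ independent draws from $\pi$. Let $F:\R^\Omega\to\R^d$ be a polynomial of degree at most $\nu$, and let $y:\Omega\to\R^p$ satisfy $\pi|y|^k=O(1)$ for every $k$. Suppose that, for some $a>0$ and $\e_n\to0$, the event
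\[
E=\{|F(\hat\pi)|\ge1,\ |\hat\pi y|\le\e_n\}
\]
has probability at least $e^{-an}$. Then there are distributions $\rho$ on $\Omega$ with
\[
K(\rho\mid\pi)\le a+o(1),\qquad\rho y\to0,\qquad|F(\rho)|\ge1-o(1).
\]
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:1}]
\emph{Freezing the rare letters.} Let $\zeta=1/(30\nu)$. Call $\omega$ rare if $\pi_\omega<\exp(-n^\zeta)$ or $|y(\omega)|>n^\zeta$, and common otherwise. The total mass of the rare letters decays faster than any power of $n$, so it is at most $n^{-1-L_n^2}$ for some $L_n\to\infty$. Put $k_n=n/(L_n\ln n)$. The probability of more than $k_n$ rare draws is at most $n^{-L_n^2k_n}=e^{-L_nn}$. There are at most $(|\Omega|+1)^{k_n}=e^{o(n)}$ vectors of rare counts with total at most $k_n$. Fix one of them that occurs jointly with $E$ with probability at least $e^{-an-o(n)}$.

Let $n'\sim n$ be the number of common draws, and let $\pi'$ be $\pi$ conditioned on the common letters. For a distribution $\sigma$ on the common letters, let $\rho(\sigma)$ have the fixed empirical frequencies on the rare letters and equal $(n'/n)\sigma$ on the common ones. By the chain rule,
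\[
K\{\rho(\sigma)\mid\pi\}=a_1+(n'/n)K(\sigma\mid\pi'),
\]
where $a_1$ is the divergence obtained after merging the common letters into one. The fixed counts have probability at most $e^{-na_1}$, by the usual bound on multinomial probabilities. Write $e^{-n'a_2}$ for the conditional probability of $E$ given these counts. Then
\begin{equation}\label{eq:a12}
a_1+(n'/n)a_2\le a+o(1).
\end{equation}

\emph{Pinning.} Given the counts, the common draws $Y_1,\ldots,Y_{n'}$ are iid with law $\pi'$. From now on, condition on $E$ as well. The draws are then exchangeable, and their joint law has divergence $n'a_2$ from the product law. Let $\sigma_j$ be the conditional law of $Y_{j+1}$ given $Y_1,\ldots,Y_j$, and put $e_j=\EE K(\sigma_j\mid\pi')$. The chain rule and exchangeability give
\[
\sum_{j<n'}e_j=n'a_2,\qquad e_{j+l}-e_j=\EE K(\sigma_{j+l}\mid\sigma_j)\ge0.
\]
Thus $e_j\le n'a_2/(n'-j)=a_2+o(1)$ for $j\le\sqrt n$. By the pigeonhole principle, some $j\le\sqrt n-2\nu$ satisfies $e_{j+2\nu}-e_j=O(n^{-1/2})$. Fix this $j$.

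Given $Y_1,\ldots,Y_j$, the law of any $2\nu$ further distinct draws has expected divergence $\sum_{l<2\nu}(e_{j+l}-e_j)=O(n^{-1/2})$ from $\sigma_j^{2\nu}$. By Pinsker's inequality, the expected total variation distance is $O(n^{-1/4})$. Let $\hat\sigma$ be the empirical distribution of the $Y_i$. For any kernel $g$ of degree $\nu$ on the common letters,
\begin{equation}\label{eq:pin}
\EE|\hat\sigma^\nu g-\sigma_j^\nu g|^2\le c\|g\|_\infty^2\,n^{-1/4}.
\end{equation}
To see this, expand the square as an average over $2\nu$-tuples of indices. Only a fraction $O(n^{-1/2})$ of them contain a repetition or an index at most $j$. The total variation bound applies to all the others.

Let $G(\sigma)=F\{\rho(\sigma)\}$, and let $B$ be the maximum of $|G|$ over the distributions on the common letters. On this simplex, $G(\sigma)=\sigma^\nu g$ for a symmetric kernel $g$. The polarization identity
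\begin{equation}\label{eq:pol}
\nu!\,\Lambda(x_1,\ldots,x_\nu)=\sum_{\emptyset\ne S\subseteq\{1,\ldots,\nu\}}(-1)^{\nu-|S|}|S|^\nu\Lambda(\bar x_S,\ldots,\bar x_S),\qquad\bar x_S=\frac1{|S|}\sum_{i\in S}x_i,
\end{equation}
valid for every symmetric multilinear form $\Lambda$, shows that $\|g\|_\infty\le cB$. Apply \eqref{eq:pin} to $g$ and to $y$. With probability tending to one,
\[
|G(\hat\sigma)-G(\sigma_j)|\le Bn^{-1/9},\qquad|\hat\sigma y-\sigma_jy|\le n^{\zeta-1/9}.
\]
For each fixed $\eta>0$, Markov's inequality shows that $K(\sigma_j\mid\pi')\le a_2+\eta$ with probability bounded away from zero. Recall that $\rho(\hat\sigma)=\hat\pi$ and that $E$ holds. Letting $\eta$ decrease slowly and using \eqref{eq:a12}, one obtains a value $\sigma$ of $\sigma_j$ such that
\[
K\{\rho(\sigma)\mid\pi\}\le a+o(1),\qquad\rho(\sigma)y\to0,\qquad|G(\sigma)|\ge1-Bn^{-1/9}.
\]
If $B\le n^{1/10}$, take $\rho=\rho(\sigma)$.

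\emph{Large coefficients.} If $B>n^{1/10}$, choose $\sigma^*$ with $|G(\sigma^*)|=B$, and put $\sigma^\delta=(1-\delta)\sigma+\delta\sigma^*$. The polynomial $\delta\mapsto G(\sigma^\delta)$ has degree at most $\nu$ and norm $B$ at $\delta=1$. By rescaling and the equivalence of norms on such polynomials, some $\delta\in[0,n^{-2\zeta}]$ satisfies
\[
|G(\sigma^\delta)|\ge cn^{-2\zeta\nu}B\ge cn^{1/30}.
\]
Since $\sigma^*$ is carried by common letters, $K(\sigma^*\mid\pi')\le n^\zeta$. Replacing $\sigma$ by $\sigma^\delta$ therefore increases the divergence by at most $n^{-\zeta}$, and it moves the mean of $y$ by at most $2n^{-\zeta}$. Take $\rho=\rho(\sigma^\delta)$.
\end{proof}

The second lemma makes it possible to enforce the estimating equation by a bounded correction.

\begin{lem}\label{lem:2}
Under Assumptions~\ref{A1} and~\ref{A3}, for every compact $C\subset\Theta$ there are a constant $c$, functions $\chi_\theta:\R^m\to\R^p$ and densities $q_\theta$ such that, for all $\theta\in C$,
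\[
P\chi_\theta=0,\quad P(\psi_\theta\chi_\theta^\top)=\mathrm{Id},\quad P(q_\theta\psi_\theta)=0,\quad|\chi_\theta|\le c,\quad1/c\le q_\theta\le c.
\]
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:2}]
Fix $\theta$. The vectors $P(q\psi_\theta)$, with $q$ a bounded density, form a convex set. It has $0$ in its interior, since otherwise some $\beta\ne0$ would satisfy $\beta^\top\psi_\theta\le0$ almost surely. Multiples of differences of bounded densities therefore give a suitable $\chi$. Mixing $1$ with a bounded density under which the mean of $\psi_\theta$ is a small negative multiple of $P\psi_\theta$ gives a suitable $q$.

For $\theta'$ near $\theta$, take $\chi_{\theta'}^\top=\chi^\top\{P(\psi_{\theta'}\chi^\top)\}^{-1}$ and $q_{\theta'}=q-\chi_{\theta'}^\top P(q\psi_{\theta'})$. The bounds are locally uniform because $\psi_\theta$ is continuous in $L^1(P)$. A finite cover of $C$ completes the proof.
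\end{proof}

The third lemma splits a density of small entropy into a square-integrable part and a small positive part.

\begin{lem}\label{lem:3}
If $\e$ is small enough and $K(q)\le\e^2/2$, then $q=1+\e(f+g)$, where $f$ is bounded, $\|f\|_2^2\le1+\e^{1/4}$, $g\ge0$ and $\|g\|_*\le\e^{1/2}$.
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:3}]
Let $v=q-1$ and $\delta=\e^{1/4}$. Put $\e f=v\mathbf 1\{v\le\delta\}$ and $\e g=v\mathbf 1\{v>\delta\}$. The bound on $f$ follows from $\varphi(x)\ge x^2/\{2(1+\delta)\}$ on $[-1,\delta]$. For $x\ge0$, one has $x\ln(1+x)/2\le\varphi(x)\le x\ln(1+x)$. Hence, for $x>\delta$ and $k=\e^{3/2}$,
\[
\varphi(x/k)\le\frac xk\{\ln(1+x)+\ln(1/k)\}\le\frac2k\,\varphi(x)\Big\{1+\frac{\ln(1/k)}{\ln(1+\delta)}\Big\}.
\]
Thus $P\varphi(\e g/k)=O\{\e^{1/4}\ln(1/\e)\}$, which is at most $1$ for small $\e$.
\end{proof}

The fourth lemma explains the dichotomy in Theorems~\ref{thm:2} and~\ref{thm:3}: a statistic that is bounded on one entropy ball comes from a bounded multilinear form. Define the seminorm
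\[
N_\theta(v)=\inf\{\|g\|_*+\|g'\|_*+|P(g\psi_\theta)|+|P(g'\psi_\theta)|:v=g-g',\ g,g'\in\cL,\ g,g'\ge0\}.
\]
By H\"older's inequality, $N_\theta(v)\le c\|v\|_{3/2}$. Under \eqref{eq:psi}, $N_\theta(v)\le c\|v\|_*$.

\begin{lem}\label{lem:4}
Suppose that Assumptions~\ref{A1}--\ref{A4} hold and that $\tau(a)<\infty$ for some $a>0$. Then there is a constant $c$ such that, for all $\theta$ near $\theta_0$ and all $v_j\in\cL$,
\[
|H_\theta(\Pi_\theta v_1,\ldots,\Pi_\theta v_\nu)|\le c\prod_{j=1}^\nu N_\theta(v_j).
\]
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:4}]
The set $\cQ_\theta=\{q\in\cQ:K(q)\le a,\ P(q\psi_\theta)=0\}$ is convex, and $|H_\theta(q^\nu)|\le\tau(a)$ on it. By \eqref{eq:pol}, $H_\theta$ is bounded on $\cQ_\theta^\nu$, uniformly in $\theta$.

Let $g\ge0$ in $\cL$ satisfy $\|g\|_*+|P(g\psi_\theta)|\le1$, so that $Pg\le2$. For $\delta\in(0,1/2)$, put
\[
q=(1-\delta Pg)\Pi_\theta1+\delta\Pi_\theta g=1+\delta g+\xi,\qquad\|\xi\|_\infty\le c(\delta+|P\psi_\theta|).
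\]
Then $Pq=1$ and $P(q\psi_\theta)=0$. Once $\|\xi\|_\infty\le1/2$, one has $q\ge0$ and, by convexity,
\[
K(q)\le\tfrac12P\varphi(2\delta g)+\tfrac12P\varphi(2\xi)\le\delta+2\|\xi\|_\infty^2.
\]
One can thus fix $\delta$ and a neighborhood of $\theta_0$ such that $q\in\cQ_\theta$ for every such $g$. The choice $g=0$ gives $\Pi_\theta1\in\cQ_\theta$. Hence $\Pi_\theta g=\delta^{-1}q-(\delta^{-1}-Pg)\Pi_\theta1$ is a combination of two elements of $\cQ_\theta$ with bounded coefficients. The claim follows by multilinearity.
\end{proof}

The last lemma describes the shifts of a mean that can be achieved at no cost in entropy. Write $\cC^\circ=\{z:\beta^\top z\le0\text{ for all }\beta\in\cC\}$ for the polar of a cone $\cC$.

\begin{lem}\label{lem:5}
Let $y$ be a vector-valued function with $|y|\le cw^k$. Then $\cC(y)^\circ$ is the set of all limits of sequences $P(g_jy)$, where $g_j\in\cL$, $g_j\ge0$ and $\|g_j\|_*\to0$.
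\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:5}]
If $\beta\in\cC(y)$, then \eqref{eq:dual}, applied to the positive part of $\beta^\top y$, gives $\beta^\top P(g_jy)\le c\|g_j\|_*$. So every limit belongs to $\cC(y)^\circ$.

Suppose that $z$ is not such a limit. For some $\eta>0$, it lies outside the closure of the convex set $Z=\{P(gy):g\in\cL,\ g\ge0,\ \|g\|_*\le\eta\}$. Hence some $\beta$ satisfies $\beta^\top z>\sup_{z'\in Z}\beta^\top z'\ge0$. This supremum is finite, so $\beta\in\cC(y)$ by \eqref{eq:dual}. Therefore $z\notin\cC(y)^\circ$.
\end{proof}

\end{document}
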